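# A TWO-FIFTHS BARRIER FOR ITERATIVE HARD THRESHOLDING WITH A FIXED THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the GENERAL IT and BLOCK IT algorithms of Herrity, Gilbert, and Tropp, started at zero and run with a constant hard threshold. Take an $m$-term signal with random support and real Gaussian coefficients in the $d$-dimensional Dirac–Fourier dictionary. If $d^{2/5}(\log d)^{1/10}\ll m\le d$, then with probability tending to one, no choice of threshold makes either algorithm converge to the coefficients. This is far below the level $\sqrt d/2$ up to which the standard pursuit methods recover every signal. The same bound holds for a Haar-random pair of complex bases, and there it is attained up to the logarithmic factor. For real pairs of coherence $d^{-1/2+o(1)}$, the corresponding exponent is $3/7$, again attained by a Haar-random pair. For Haar-random pairs and $m\le d^{1-\delta}$, we also determine, up to constants, the dynamic range that the algorithms tolerate.

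## 1. INTRODUCTION

Iterative thresholding is one of the cheapest ways to compute a sparse representation over a redundant dictionary. Herrity, Gilbert, and Tropp [1] studied two versions with a constant threshold, GENERAL IT and BLOCK IT. They proved that the first recovers an $m$-term signal with unit coefficients when the cumulative coherence satisfies $\mu_1(m-1)+\mu_1(m)<1$. Under this condition, Orthogonal Matching Pursuit (OMP) and Basis Pursuit (BP) recover arbitrary coefficients [2]. The experiments in [1] also use Gaussian coefficients in the Dirac–Fourier dictionary. The paper leaves open how the threshold should depend on the dictionary and on the extreme coefficients.

Later coherence guarantees for arbitrary coefficients let the threshold move. Maleki [3] keeps the $m$ largest entries, while Jiao, Jin, and Lu [4] lower the threshold gradually, as is also done in morphological component analysis [5]. With a constant threshold and $\|\Phi\|<1$, Blumensath and Davies [6] proved convergence to a local minimum of an $\ell_0$-penalized objective. The lower bounds in [7, 8] use specially constructed objectives. For comparison, BP recovers a linear number of Dirac–Fourier terms with random support and phases [9].

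The closest average-case work is the analysis of one thresholding step by Schnass and Vandergheynst [10]. Like the proof in [1], it needs the smallest coefficient to exceed the interference from the other atoms. For Gaussian coefficients in an incoherent pair of bases, these quantities have orders $1/m$ and $\sqrt{m/d}$. Such arguments therefore stop at $m\approx d^{1/3}$, whereas the coherence condition extends to $m\approx d^{1/2}$.

We prove that the exponent is at most $2/5$ for the Dirac–Fourier dictionary and at most $3/7$ for every real pair of coherence $d^{-1/2+o(1)}$. These bounds hold even when the threshold is chosen with knowledge of the coefficients and the number of iterations is unlimited. We then show that Haar-random pairs attain both exponents. They do so with a threshold far below the interference level, so that the first iterate uses almost every atom of the first basis. We know of no earlier result of either kind.

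Section 2 fixes the models and algorithms. Section 3 locates the smallest useful threshold, and Section 4 derives the sparsity exponents.

## 2. PRELIMINARIES

We work over $\mathbb F=\mathbb R$ or $\mathbb C$, and put
$$\beta=\dim_{\mathbb R}\mathbb F,\qquad \gamma=\frac{\beta+2}{2\beta+2}.$$
Thus $\gamma=3/4$ in the real case and $\gamma=2/3$ in the complex case. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_0$ counts nonzero entries. Limits are taken as $d\to\infty$, and inequalities are asserted for large $d$. "With high probability" (w.h.p.) means with probability tending to one. We write $a\ll b$ for $a/b\to0$. The letter $C$ denotes a constant, independent of $d$, that may change between occurrences.

After a change of coordinates, a union of two orthonormal bases is $\Phi=[I\mid U]$ with $U$ unitary. Its coherence is $\mu=\max|U_{ij}|$. We call a sequence of such pairs *admissible* if $\mu\le d^{-1/2+o(1)}$ and one of the following holds.

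- **Real case ($\beta=1$).** The matrix $U$ is real. We regard its rows as a single group.
- **Complex case ($\beta=2$).** Apart from at most two exceptional rows, the rows split into two groups, and $|(UU^{\mathsf T})_{ii'}|\le d^{-1/2+o(1)}$ whenever $i,i'$ belong to the same group. This includes $i=i'$.

The Dirac–Fourier pair is admissible with $\beta=2$. Indeed, $(UU^{\mathsf T})_{ii'}=0$ unless $i+i'\equiv0\pmod d$, so the groups $0<i<d/2$ and $d/2<i<d$ will do.

In a *Haar pair*, $U$ is uniformly distributed on the orthogonal or unitary group. Recall that a 1-Lipschitz function $f$ of a uniform unit vector in $\mathbb F^n$ satisfies
$$\mathbb P(|f-\mathbb Ef|>t)\le Ce^{-nt^2/C}.\tag{1}$$
It follows that a Haar pair is admissible w.h.p. Each $U_{ij}$ is a linear function of a row. In the complex case, $(UU^{\mathsf T})_{ii}$ is a centered 2-Lipschitz function of row $i$. Given that row, $(UU^{\mathsf T})_{ii'}$ is a linear function of row $i'$, which is a uniform unit vector in a hyperplane.

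### 2.1. Sparse signals

The input is $s=\Phi\alpha=\alpha_1+U\alpha_2$, where $\alpha$ has $m$ nonzero entries and $1\le m\le d$. Write $\Lambda_1,\Lambda_2$ for the supports of the two blocks. Let $\alpha_{\min}$ and $\alpha_{\max}$ be the smallest and largest nonzero moduli. An atom outside the support of $\alpha$ is *wrong*.

A *Gaussian $m$-term signal* has a uniformly random support of size $m$ and independent real $N(0,1)$ coefficients. It is independent of the dictionary.

### 2.2. The algorithms

For $\tau>0$, define the entrywise maps
$$H(z)=z\,\mathbf 1_{\{|z|\ge\tau\}},\qquad g(z)=z-H(z).$$
In the notation of [1], $\tau=\theta/2$. We write $g_\tau$ when the threshold varies.

**Algorithm 1 (GENERAL IT).** From $c^0=0$, iterate
$$c^t=H\big(c^{t-1}+\Phi^*(s-\Phi c^{t-1})\big).$$

**Algorithm 2 (BLOCK IT).** From $y^0=0$, iterate
$$x^t=H(s-Uy^{t-1}),\qquad y^t=H\big(U^*(s-x^t)\big),\qquad c^t=(x^t,y^t).$$
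Equivalently,
$$r^t=g(s-Uy^{t-1}),\qquad y^t=H(y^{t-1}+U^*r^t).\tag{2}$$

An algorithm *recovers* $\alpha$ if $c^t\to\alpha$. We shall use three observations.

First, every nonzero entry of an iterate has modulus at least $\tau$. Recovery therefore requires $\tau\le\alpha_{\min}$.

Second, for two bases a step of GENERAL IT is
$$(x,y)\mapsto\big(H(s-Uy),\,H(U^*(s-x))\big).$$
It interleaves two runs of BLOCK IT, one for each order of the bases. Hence it recovers $\alpha$ exactly when both runs do.

Third, if $\|U^*g(s)\|_\infty<\tau$, then (2) gives $y^t=0$ for all $t$. We then say that BLOCK IT *stalls*. If it stalls and $\alpha_2\ne0$, neither algorithm recovers $\alpha$.

## 3. MAIN RESULTS

The following heuristic explains the exponents. Suppose the entries of $U\alpha_2$ have typical size $\sigma\gg\tau$. Only a fraction of order $(\tau/\sigma)^\beta$ of the samples remain in the residual $g(s)$. Nevertheless, $U^*g(s)$ contains a copy of $\alpha_2$, attenuated by a factor of order $(\tau/\sigma)^{\beta+2}$. For coefficients of unit size, this copy crosses the threshold when $\tau^{\beta+1}\gtrsim\sigma^{\beta+2}$, that is, when $\tau\gtrsim(m/d)^\gamma$.

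We begin with the lower bound. Its proof separates the linear part of a function of a Gaussian variable, following Bussgang [11]. The remainder is controlled by a moment expansion of the kind used by Taqqu [12].

**Theorem 3.1.** *Fix $\delta>0$. Consider an admissible pair and a Gaussian $m$-term signal with $d^\delta\le m\le d$. With high probability, BLOCK IT stalls simultaneously for all*
$$0<\tau\le\tau_1:=\min\Big\{\tfrac16(m/d)^\gamma(\log d)^{-1/(2\beta+2)},\ m^{-2/3}\Big\}.$$

*Proof.* **Step 1: normalization.** With high probability, $q=|\Lambda_2|\ge m/3$. Condition on such a value of $q$, and set
$$\sigma=\sqrt{q/d},\qquad Z=U\alpha_2/\sigma,\qquad \epsilon_1=\tau_1/\sigma.$$
Then
$$\epsilon_1^{\beta+1}\le\frac{\sigma}{4\sqrt{\log d}},\qquad m\epsilon_1\le\sqrt{3d}\,m^{-1/6},\qquad \epsilon_1\le d^{-1/12}.\tag{3}$$
The first two bounds follow from the definition of $\tau_1$. For the third, combine $\epsilon_1^3\le\sigma$ with $\epsilon_1\le m^{-2/3}/\sigma$ to get $\epsilon_1^8\le(\sigma^2/m)^{2/3}\le d^{-2/3}$.

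Given the support, $Z$ is a centered Gaussian vector with
$$\mathbb EZ_i\overline{Z_{i'}}=\frac dq\sum_{j\in\Lambda_2}U_{ij}\overline{U_{i'j}},\qquad \mathbb EZ_iZ_{i'}=\frac dq\sum_{j\in\Lambda_2}U_{ij}U_{i'j}.$$
These are means of $q$ samples, drawn without replacement from numbers of modulus at most $d\mu^2=d^{o(1)}$. The population means are $I_{ii'}$ and $(UU^{\mathsf T})_{ii'}$. By Hoeffding's inequality [13], a deviation larger than $t$ has probability at most $4\exp(-qt^2/(4d^2\mu^4))$.

Identify $\mathbb F$ with $\mathbb R^\beta$. A union bound shows that w.h.p. the covariance matrix of the $Z_i$ in each group has the form
$$\beta^{-1}I+E,\qquad \max_{a,b}|E_{ab}|\le\rho=q^{-1/2}d^{o(1)}.$$
Fix a support with this property.

**Step 2: the linear part.** Let $W$ be a Gaussian variable in $\mathbb F$ with covariance $\beta^{-1}I$ and density $\varphi$. For $0<\epsilon\le\epsilon_1$, put
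$$G(z)=\frac z\epsilon\mathbf 1_{\{|z|<\epsilon\}},\qquad \kappa=\mathbb E\,G(W)\overline W,\qquad F(z)=G(z)-\kappa z.$$
Since $\mathbb P(|W|<\epsilon)\le\epsilon^\beta$, we have $0\le\kappa\le\epsilon^{\beta+1}$. At the threshold $\tau=\sigma\epsilon$,
$$\tau^{-1}U^*g_\tau(\sigma Z)=U^*F(Z)+\kappa\alpha_2/\sigma.\tag{4}$$
With high probability $\alpha_{\max}\le2\sqrt{\log d}$. By (3), every entry of the last term then has modulus at most $1/2$.

For each fixed multi-index $\nu$ and integer $n\ge2$,
$$\int F\,\partial^\nu\varphi=0\ \text{ if }|\nu|\le2,\qquad \Big|\int F\,\partial^\nu\varphi\Big|\le C\epsilon^{\beta+1},\qquad \int|F|^n|\partial^\nu\varphi|\le C\epsilon^\beta.\tag{5}$$
The first statement holds because $F$ is odd and $\mathbb EF(W)\overline W=\mathbb EF(W)W=0$. In the complex case the last equality follows from rotation invariance. For the second statement, use the oddness of $G$ to subtract $\partial^\nu\varphi(0)$ in $\int G\,\partial^\nu\varphi$. The third follows from $|F(z)|\le\mathbf 1_{\{|z|<\epsilon\}}+\kappa|z|$.

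**Step 3: moments of the remainder.** Fix a group $\mathcal I$, a column $j$, and an even integer $k$. Let
$$X=\sum_{i\in\mathcal I}\overline{U_{ij}}F(Z_i),$$
and expand $\mathbb E|X|^k$ over $k$-tuples of indices. Consider a tuple in which $n_1$ indices occur once and $n_2$ indices occur more than once. Thus $n_1+2n_2\le k$.

Restrict $E$ to these indices, and let $\varphi_u$ be the centered Gaussian density with covariance $\beta^{-1}I+uE$. Then $\partial_u\varphi_u=D\varphi_u$, where $D=\frac12\sum E_{ab}\partial_a\partial_b$. The dimension is at most $2k$ and $\rho\to0$. For each fixed $M$, Taylor's theorem therefore gives
$$\varphi_1(z)=\sum_{\ell<M}\frac{D^\ell\varphi_0(z)}{\ell!}+O\big(\rho^Me^{-\|z\|^2/4}\big).$$

Here $D^\ell\varphi_0$ is a sum of boundedly many products $\prod_i\partial^{\nu_i}\varphi(z_i)$ with $\sum_i|\nu_i|=2\ell$, each with a coefficient of size $O(\rho^\ell)$. By (5), such a product contributes nothing unless every index that occurs once receives at least three derivatives. This forces $\ell\ge3n_1/2$. The expected product of the $k$ factors $F$ or $\overline F$ thus has modulus at most
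$$C(\epsilon^{\beta+1}\rho^{3/2})^{n_1}\epsilon^{\beta n_2}+C\rho^M.$$

There are at most $Cd^{n_1+n_2}$ tuples of this type, each with weight at most $\mu^k$. Hence
$$\mathbb E|X|^k\le C(\mu\sqrt d)^k\sum_{n_1+2n_2\le k}\big(\sqrt d\,\epsilon^{\beta+1}\rho^{3/2}\big)^{n_1}\big(\epsilon^{\beta/2}\big)^{2n_2}\big(d^{-1/2}\big)^{k-n_1-2n_2}+Cd^k\rho^M.$$
By (3), the first bracket in the sum is at most $q^{-1/4}d^{o(1)}$, and the second is at most $d^{-1/24}$.

Put $\eta=\min\{\delta/5,1/25\}$. Choose $k\ge5/\eta$, and then choose $M$ large. We obtain $\mathbb E|X|^k\le Cd^{-5}$. By Markov's inequality, w.h.p. $|X|\le0.1$ for every group, every column, and every $\epsilon\le\epsilon_1$ that is a multiple of $d^{-3}$.

An exceptional row contributes at most $\mu(1+|Z_i|)$ to an entry of $U^*F(Z)$. This is $o(1)$ w.h.p., because $\mathbb E|Z_i|^2\le d\mu^2$. At all the grid values, (4) now yields
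$$\|U^*g_\tau(\sigma Z)\|_\infty\le(0.7+o(1))\tau.\tag{6}$$

**Step 4: all thresholds, and the first block.** Two distinct variables in one group have a bounded joint density. The probability that their moduli are both at most one and within $d^{-3}$ of each other is therefore $O(d^{-3})$. With high probability this happens for no pair. Rounding $\tau/\sigma$ down to the grid then changes at most four entries of $g_\tau(\sigma Z)$, where we set $g_0=0$.

Next, $g_\tau(s)$ and $g_\tau(\sigma Z)$ can differ only at indices $i\in\Lambda_1$ with $|s_i|<\tau_1$ or $|Z_i|<\epsilon_1$. For $i\in\Lambda_1$, the entry $s_i$ has an independent $N(0,1)$ summand, so $\mathbb P(|s_i|<\tau_1)\le\tau_1\le\epsilon_1$. The expected number of these indices is at most $Cm\epsilon_1+2$, which is $o(1/\mu)$ by (3). Their number is thus $o(1/\mu)$ w.h.p.

Changing one of these entries changes each coordinate of the transform by at most $2\mu\tau$. So (6) holds with $s$ in place of $\sigma Z$, for all $\tau\le\tau_1$. ∎

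We now show that Haar pairs succeed once the threshold is a constant multiple of the predicted level. We need some geometric facts, which follow from standard net arguments.

**Lemma 3.2.** *There is an absolute constant $C_1\ge1$ with the following property. For each $\eta\in(0,1)$ there is $A>0$ such that a Haar pair satisfies (i)–(iii) w.h.p.*

*(i) Suppose $v\ne0$, $0<\epsilon\le1$, and $\|v\|_0\log^2d\le\epsilon^\beta d$. Then $\sqrt d\,Uv/\|v\|$ has at least $\epsilon^\beta d/C_1$ entries with modulus in $[\epsilon/4,\epsilon/2]$, and at most $C_1\epsilon^\beta d$ entries with modulus at most $\epsilon$.*

*(ii) Every submatrix of $U$ with at most $d^{1-\eta}$ rows and at most $d^{1-\eta}$ columns has norm at most $1/\log d$.*

*(iii) If $v\in\mathbb F^{2d}$ and $\|v\|_0\le d-Ad/\log d$, then $\|\Phi v\|\ge d^{-\eta}\|v\|$.*

*Proof.* (i) For fixed $v$, the vector is distributed as $\sqrt d\,\Gamma/\|\Gamma\|$, where $\Gamma$ has independent entries distributed as $W$. Apply Chernoff bounds to $\|\Gamma\|^2$ and to the relevant binomial counts. Except with probability $Ce^{-\epsilon^\beta d/C}$, at least $\epsilon^\beta d/C$ moduli lie in $[0.3\epsilon,0.45\epsilon]$, and at most $C\epsilon^\beta d$ lie below $2\epsilon$.

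The $k$-sparse unit vectors have a $d^{-3}$-net of size $d^{Ck}$. Take a union bound over $k$, over this net, and over the multiples $\epsilon\le1$ of $d^{-3}$ with $\epsilon^\beta d\ge k\log^2d$. Passing to the net and rounding $\epsilon$ up introduce errors of at most $d^{-5/2}$. These are $o(\epsilon)$, since $\epsilon\ge1/d$.

(ii) For fixed unit vectors $u,v$, inequality (1) bounds the probability that $|u^*Uv|>1/(2\log d)$ by $C\exp(-d/(C\log^2d))$. Take a union bound over both supports and over $1/4$-nets on them. There are at most $\exp(Cd^{1-\eta}\log d)$ choices.

(iii) Put $\lambda=3d^{-\eta}$. Fix supports $S_1,S_2$ for the two blocks of $v$. Let $n=d-|S_1|$ and $k=|S_2|$, so that $n-k\ge Ad/\log d$. For a fixed unit vector $u$,
$$\mathbb P\big(\|(Uu)_{S_1^c}\|\le2\lambda\big)\le2^{\beta d/2}(2\lambda)^{\beta n}.$$
Indeed, the cone joining this subset of the sphere to the origin lies in a product of balls of radii $2\lambda$ and $1$, and a product of two unit balls lies in a ball of radius $\sqrt2$.

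The unit vectors supported on $S_2$ have a $\lambda$-net of size at most $(3/\lambda)^{\beta k}$. There are at most $4^d$ pairs of supports. The total failure probability is at most $C^d\lambda^{\beta Ad/\log d}$, which tends to zero for large $A$. Outside the failure event, $\|\Phi v\|\ge\lambda\|v_2\|$, and so
$$\|v\|\le\|\Phi v\|+2\|v_2\|\le3\|\Phi v\|/\lambda.\qquad∎$$

The next lemma limits the number of wrong atoms. For $k=1$ it uses the device of Tropp and Gilbert [14], who run an algorithm on the correct atoms before revealing the others. We extend this by summing over the possible histories of mistakes.

**Lemma 3.3.** *Fix $\alpha$, $\tau$, $L>0$, and positive integers $T,k$ with $m+k\le d/2$. In a Haar pair, run (2) from a vector $y^0$ that is supported on $\Lambda_2$ and depends only on the columns $U_{\Lambda_2}$. Consider the event that, for some $t\le T$,*

- *$\|r^1\|^2,\dots,\|r^t\|^2\le\tau^2d/L$, and*
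- *$y^1,\dots,y^t$ together use at least $k$ wrong atoms.*

*Its probability is at most $(4dTe^{-L/8}/k)^k$.*

*Proof.* Record the first $k$ wrong atoms, breaking ties by index. Let $D_t$ contain those that first appear at time $t$. There are at most $(edT/k)^k$ possible records.

Fix a record, and put $S_t=\Lambda_2\cup D_1\cup\dots\cup D_t$. Modify (2) by setting $y^t$ to zero outside $S_t$. The modified residual $\tilde r^t$ depends only on $U_{S_{t-1}}$. If the event occurs with this record, then $\tilde r^t=r^t$ through the last recorded time. Whenever $D_t\neq\emptyset$, we must therefore have
$$\|\tilde r^t\|^2\le\tau^2d/L\qquad\text{and}\qquad |(U^*\tilde r^t)_j|\ge\tau\quad(j\in D_t).\tag{7}$$

Given $U_{S_{t-1}}$, the coordinates of $U^*\tilde r^t$ outside $S_{t-1}$ are uniform on a sphere of radius at most $\|\tilde r^t\|$ in $\mathbb F^n$, where $n\ge d/2$. For a uniform unit vector $u=\Gamma/\|\Gamma\|$ in $\mathbb F^n$, Jensen's inequality in the independent variable $\|\Gamma\|^2$ gives
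$$\mathbb Ee^{n\|u_D\|^2/4}\le\mathbb Ee^{\|\Gamma_D\|^2/4}\le2^{|D|/2}.$$
The conditional probability of (7) is thus at most $(\sqrt2e^{-L/8})^{|D_t|}$. Since (7) is determined by $U_{S_t}$, these bounds multiply over $t$. Sum over the records, using $e\sqrt2<4$. ∎

**Theorem 3.4.** *There is an absolute constant $C_0$ with the following property. Fix $\delta\in(0,1)$, let $\Phi$ be a Haar pair, and let $\alpha\in\mathbb F^{2d}$ be a fixed vector with $m\le d^{1-\delta}$ nonzero entries.*

*(a) For any fixed threshold satisfying*
$$C_0\Big(\frac md\Big)^\gamma\frac{\|\alpha\|}{\sqrt m}\le\tau\le\frac{\alpha_{\min}}2,$$
*both algorithms recover $\alpha$ w.h.p.*

*(b) If $\|\alpha_2\|^2\ge m\alpha_{\max}^2/4$, then w.h.p. BLOCK IT stalls for all $\tau\le C_0^{-1}(m/d)^\gamma\alpha_{\max}$.*

*The probabilities tend to one uniformly in $\alpha$ and $\tau$.*

*Proof.* Take $C_0=16\sqrt{C_1}$ and $C_2=128C_1$, and use Lemma 3.2 with $\eta=\delta/6$. Its event is combined with the other events below by a union bound.

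(a) The hypothesis is symmetric in the two bases, and $U^*$ is also Haar distributed. It therefore suffices to treat BLOCK IT.

Each half-step has the form $z=H(a+v)$, where $a$ is one block of $\alpha$. The vector $v$ is $U(\alpha_2-y^{t-1})$ or $U^*(\alpha_1-x^t)$, so its norm is the error in the other block. Let $r=g(a+v)$, and let $r'$ be the part of $r$ outside the support of $a$. Then $z-a=v-r$ and $\|r-r'\|\le\tau\sqrt m$. Moreover, $r'$ agrees with $v$ wherever $r'$ is nonzero. Hence
$$\|z-a\|\le\sqrt{\|v\|^2-\|r'\|^2}+\tau\sqrt m.\tag{8}$$

**Step 1: progress under large interference.** Define
$$b_t=\frac{\|\alpha_2-y^t\|}{\tau\sqrt d},\qquad B=C_0^{-1}(d/m)^{1/(2\beta+2)}.$$
The hypothesis gives $b_0\le B$. Suppose that
$$1\le b_t\le B\qquad\text{and}\qquad\|\alpha_2-y^t\|_0\log^2d\le db_t^{-\beta}.\tag{9}$$
We claim that
$$b_{t+1}^{\beta+2}\le b_t^{\beta+2}-1/C_2,\qquad \|r^{t+1}\|^2\le C_2\tau^2db_t^{-\beta}.\tag{10}$$

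Note that $b_t\le B$ implies $db_t^{-\beta}\ge\sqrt{md}\gg m\log^2d$. In particular, the second condition in (9) follows from the first when $y^t$ has no wrong atoms.

Apply Lemma 3.2(i) with $\epsilon=1/b_t$. At most $C_1db_t^{-\beta}$ entries of $U(\alpha_2-y^t)$ have modulus at most $\tau$. Allowing for the indices in $\Lambda_1$, this gives the bound on $r^{t+1}$. At least $db_t^{-\beta}/C_1$ entries have modulus in $[\tau/4,\tau/2]$. In the first half-step we therefore have $\|r'\|^2\ge\tau^2db_t^{-\beta}/(32C_1)$.

Now use (8) for both half-steps:
$$b_{t+1}\le b_t-\frac{b_t^{-\beta-1}}{64C_1}+2\sqrt{m/d}\le b_t-\frac{b_t^{-\beta-1}}{C_2}.$$
The last inequality holds because $\sqrt{m/d}=(C_0B)^{-\beta-1}\le C_0^{-2}b_t^{-\beta-1}$. Multiplying by $b_t^{\beta+1}\ge b_{t+1}^{\beta+1}$ proves (10).

**Step 2: few wrong atoms enter the second block.** Define two levels by
$$b_+^\beta=24C_2\log d,\qquad b_-^\beta=\frac{\log d}{2AC_1}.$$
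As long as $b_t>b_+$ and no wrong atom has appeared in $y^0,\dots,y^t$, condition (9) holds by induction. By (10), this phase lasts at most $C_2B^{\beta+2}\le d$ steps, and its residuals have squared norm at most $\tau^2d/(24\log d)$.

Apply Lemma 3.3 with $k=1$, $T=d$, and $L=24\log d$. Its bound is $4/d$. So w.h.p. the iteration reaches a first time $t_0$ with $b_{t_0}\le b_+$, and none of $y^0,\dots,y^{t_0}$ uses a wrong atom.

Let $\hat y$ be the first iterate with normalized error at most $b_+$ in the iteration restricted to $\Lambda_2$. Put $\hat y=0$ if there is none. This vector depends only on $U_{\Lambda_2}$, and we have just shown that $y^{t_0}=\hat y$ w.h.p. Apply Lemma 3.3 from $\hat y$ with
$$k=\lfloor d/\log^4d\rfloor,\qquad T=\lceil C_2b_+^{\beta+2}\rceil=O(\log^3d),\qquad L=b_-^\beta/C_2.$$
Its bound tends to zero, since $e^{-L/8}$ is a fixed negative power of $d$.

For $t\ge t_0$, condition (9) continues to hold while $b_t>b_-$ and fewer than $k$ wrong atoms have appeared. Indeed, $b_t\le\min\{B,b_+\}$ by induction, and $(m+k)\log^2d\le db_+^{-\beta}$. By (10), this phase lasts at most $T$ steps, and its residuals have squared norm at most $\tau^2d/L$. So w.h.p. there is a time $t_1$ at which $b_{t_1}\le b_-$ and $y^{t_1}$ has fewer than $k$ wrong atoms.

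**Step 3: both blocks become sparse.** We use the objective from [6],
$$\mathcal E(c)=\|s-\Phi c\|^2+\tau^2\|c\|_0.$$
Each half-step minimizes it over one block, so it never increases.

Apply Lemma 3.2(i) with $\epsilon=1/b_-$. At least $2Ad/\log d$ entries of $U(\alpha_2-y^{t_1})$ have modulus at most $\tau/2$. (This is trivial if the vector is zero.) Therefore
$$\begin{aligned}\tau^{-2}\mathcal E(x^{t_1+1},y^{t_1})&=\sum_i\min\big\{|(s-Uy^{t_1})_i|^2/\tau^2,\,1\big\}+\|y^{t_1}\|_0\\&\le d-\frac34\Big(\frac{2Ad}{\log d}-m\Big)+m+k\ \le\ d-\frac{Ad}{\log d}-m.\end{aligned}$$

After every later half-step, the current pair $c$ thus satisfies $\|\alpha-c\|_0\le d-Ad/\log d$. Lemma 3.2(iii) gives
$$\|r\|=\|\Phi(\alpha-c)\|\ge d^{-\eta}\|v\|.$$
Since $\|r'\|^2\ge\|r\|^2-\tau^2m$, inequality (8) becomes
$$\|z-a\|\le(1-d^{-2\eta}/2)\|v\|+2\tau\sqrt m.$$
All block errors are eventually at most $5\tau\sqrt m\,d^{2\eta}$. A wrong atom contributes at least $\tau^2$ to the squared error. So eventually every block error has at most $m+25md^{4\eta}\le d^{1-\eta}$ nonzero entries.

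**Step 4: convergence.** Consider a sufficiently late half-step, and let $S$ be the support of $z-a$. If $i\in S$ and $r_i\ne0$, then $z_i=0$ and $a_i\ne0$. In that case $|r_i|<\tau\le|z_i-a_i|/2$. Hence
$$\|z-a\|\le\|v_S\|+\tfrac12\|z-a\|.$$
Lemma 3.2(ii) gives $\|v_S\|\le\|v\|/\log d$. Thus $\|z-a\|\le2\|v\|/\log d$, and the errors tend to zero.

(b) Normalize $\alpha_{\max}=1$. Put
$$f=U\alpha_2,\qquad\sigma=\|\alpha_2\|/\sqrt d,\qquad\tau_2=C_0^{-1}(m/d)^\gamma,\qquad\epsilon=\tau_2/\sigma.$$
Since $\frac12\sqrt{m/d}\le\sigma\le\sqrt{m/d}$, we have $\epsilon^{\beta+1}\le8\sigma/C_0^2$ and $\epsilon^\beta d\gg m\log^2d$. By Lemma 3.2(i), at most $N=C_1\epsilon^\beta d$ entries of $f$ have modulus at most $\tau_2$.

Let $\tau\le\tau_2$ and $r=g_\tau(s)$. Then $\|r\|^2\le\tau^2(N+m)=o(\tau^2d/\log d)$. By Lemma 3.2(ii),
$$\frac{|\langle r,f\rangle|}{\|\alpha_2\|^2}\le\frac{\tau\tau_2N+\tau\sqrt m\,\|f_{\Lambda_1}\|}{\|\alpha_2\|^2}\le\tau\Big(\frac{8C_1}{C_0^2}+\frac2{\log d}\Big)\le\frac\tau2.$$
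So the component of $U^*r$ along $\alpha_2$ has entries of modulus at most $\tau/2$.

Given $f$, the vector $r$ takes at most $d+1$ values as $\tau$ varies. For each value, the remaining component of $U^*r$ is uniform on a sphere in $\alpha_2^\perp$ of radius at most $\|r\|$. By (1) and a union bound, w.h.p. all its entries are $O(\|r\|\sqrt{\log d/d})=o(\tau)$. Thus $\|U^*r\|_\infty<\tau$. ∎

Theorem 3.4 answers the threshold question of [1] for Haar pairs with $m\le d^{1-\delta}$, up to constants. If
$$\alpha_{\max}/\alpha_{\min}\le(d/m)^\gamma/(2C_0),$$
then $\tau=\alpha_{\min}/2$ works w.h.p. If the ratio is at least $C_0(d/m)^\gamma$ and $\alpha$ satisfies the hypothesis of (b), then w.h.p. no threshold works. The critical dynamic range therefore has order $(d/m)^{2/3}$ over $\mathbb C$ and $(d/m)^{3/4}$ over $\mathbb R$.

## 4. CONSEQUENCES FOR GAUSSIAN COEFFICIENTS

We return to the coefficient distribution used in the experiments of [1]. Put
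$$m_*=d^{(\beta+2)/(3\beta+4)}=\begin{cases}d^{3/7},&\beta=1,\\ d^{2/5},&\beta=2.\end{cases}$$

**Corollary 4.1.** *Consider a Gaussian $m$-term signal.*

*(a) Suppose that $m_*(\log d)^{1/(3\beta+4)}\ll m\le d$. In any admissible pair, and in a Haar pair, w.h.p. there is no threshold for which either algorithm recovers $\alpha$.*

*(b) Suppose that $1\ll m\ll m_*$. In a Haar pair, w.h.p. both algorithms recover $\alpha$ with $\tau=2C_0(m/d)^\gamma$.*

*Proof.* In (a), the hypothesis gives $m\tau_1\to\infty$, so $\mathbb P(\alpha_{\min}>\tau_1)\le e^{-m\tau_1/C}\to0$. Recovery requires $\tau\le\alpha_{\min}$. By Theorem 3.1, w.h.p. every such threshold makes BLOCK IT stall, while $\alpha_2\ne0$.

In (b), $\|\alpha\|\le2\sqrt m$ w.h.p., and $\mathbb P(\alpha_{\min}<2\tau)\le2m\tau\to0$. Condition on $\alpha$ and apply Theorem 3.4(a). ∎

In the Dirac–Fourier dictionary, $\mu_1(m)=m/\sqrt d$. Part (a) therefore includes sparsity levels at which $\mu_1(m-1)+\mu_1(m)\to0$. The recovery theorem of [1] cannot be extended to typical Gaussian coefficients, even if the bound $1$ in its hypothesis is replaced by an arbitrarily small positive constant.

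The failure affects many coefficients. Take $m=\lfloor\sqrt d/2\rfloor$ in this dictionary, where OMP and BP still recover every signal. The following statements hold w.h.p. A threshold $\tau\le\tau_1$ leaves BLOCK IT without a single Fourier atom. There are also at least $m\tau_1/4=d^{1/6-o(1)}$ nonzero coefficients of modulus below $\tau_1/2$. With a threshold $\tau>\tau_1$, each of them has relative error at least one at every iteration.

## 5. CONCLUSION

With Gaussian coefficients and a constant hard threshold, GENERAL IT and BLOCK IT fail beyond $d^{2/5+o(1)}$ terms in the Dirac–Fourier dictionary. They fail beyond $d^{3/7+o(1)}$ terms in every real pair of coherence $d^{-1/2+o(1)}$. Haar pairs show that neither exponent can be lowered over the corresponding class of admissible pairs.

We have not proved that the Dirac–Fourier dictionary itself attains the exponent $2/5$, because Lemmas 3.2 and 3.3 use the randomness of the basis. The logarithmic gap in Corollary 4.1 also remains open. The results are asymptotic, and they do not cover soft thresholding, other starting points, or thresholds that change during the iteration.
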